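# Approximate Proximal Point Algorithms with Lipschitz Dependence on the Errors in Finite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $H$ be a finite-dimensional real Hilbert space and $T$ a maximal monotone operator on $H$. Consider the corrected proximal step $x_n+e_n\in\bar x_n+\beta_nT\bar x_n$, $x_{n+1}=\bar x_n-e_n$. We ask when the map $\{e_n\}\mapsto\{x_n\}$ is Lipschitz for the supremum norms. For $T=\partial f$, this holds uniformly in the parameters $\beta_n>0$ if and only if every $h\in H$ has a neighbourhood of vectors $k$ such that $f(x+th)+f(x+tk)\le f(x)+f(x+th+tk)$ for all $x\in H$ and $t>0$. The same condition characterizes the subgradient flows that are Lipschitz, uniformly in time, with respect to cumulative perturbations. For general $T$ and $\inf\beta_n>0$, we characterize Lipschitz dependence when the step may be followed by the projection onto any fixed polyhedron. If such an operator has a zero, then $e_n\to0$ can replace $\sum\|e_n\|^2<\infty$ in the convergence theorems of Cho, Kang, and Zhou with a polyhedral constraint set. This covers all piecewise polyhedral operators and subdifferentials of finite sums of convex ridge functions.

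## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space and $T$ a maximal monotone operator on $H$ with domain $D(T)$. For $\beta>0$, put
$$J_\beta=(I+\beta T)^{-1},\qquad A_\beta=I-J_\beta .$$
Both maps are *firmly nonexpansive*, that is, they satisfy $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$. If $T=\partial f$, where $f:H\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous, then $A_\beta=\beta\nabla f_\beta$. Here
$$f_\beta(x)=\min_{p}\Big\{f(p)+\frac1{2\beta}\|x-p\|^2\Big\}$$
is the *Moreau envelope*, and $f_\beta\to f$ pointwise as $\beta\to0$. The metric projection onto a nonempty closed convex set $\Omega$ is denoted by $P_\Omega$.

An inexact proximal step produces a point $\bar x_n$ and a residual $e_n$ with
$$x_n+e_n\in\bar x_n+\beta_nT\bar x_n. \tag{1.1}$$
Rockafellar [1] takes $x_{n+1}=\bar x_n$ and requires summable errors. The operator $T=0$ shows that the errors of this method can add up. If $e_n$ is known, it can be subtracted, as in the extragradient step of Solodov and Svaiter [2]. Using an inequality of Eckstein [3], Cho, Kang, and Zhou [4] studied two corrected algorithms, both of the form
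$$x_{n+1}=\alpha_nu+\gamma_nx_n+(1-\alpha_n-\gamma_n)P_\Omega(\bar x_n-e_n), \tag{1.2}$$
where $\alpha_n,\gamma_n\ge0$ and $\alpha_n+\gamma_n\le1$.

**Theorem 1.1** (see [4, Theorems 2.1 and 2.7]). *Let $D(T)\subset\Omega$, $T^{-1}0\ne\emptyset$, $u,x_0\in\Omega$, and $\sum\|e_n\|^2<\infty$.*

(a) *If $\gamma_n=0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\to\infty$, then $\{x_n\}$ converges strongly to the zero of $T$ nearest to $u$.*

(b) *If $\alpha_n=0$, $\limsup\gamma_n<1$, and $\liminf\beta_n>0$, then $\{x_n\}$ converges weakly to a zero of $T$.*

Nonsummable errors can also be handled by regularizing $T$; see [5]. Here we leave $T$ and the algorithm unchanged. Square summability then cannot be weakened in (b), even in the plane (Remark 2.3). For $T=0$, however, the correction removes the errors completely. One may therefore hope that, for many operators, only the largest error matters.

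Let $\{x_n\}$ and $\{x_n'\}$ be generated by (1.1)–(1.2) with the same $u,\alpha_n,\beta_n,\gamma_n$ and with arbitrary errors $\{e_n\}$ and $\{e_n'\}$. We are interested in the estimate
$$\|x_n'-x_n\|\le\|x_0'-x_0\|+L\max_{k<n}\|e_k'-e_k\|,\qquad\forall n\ge1, \tag{1.3}$$
where $L$ does not depend on $n$, the initial points, or the errors.

*Question 1.* For which maximal monotone operators does (1.3) hold?

*Question 2.* For $T=\partial f$, can the answer be read from $f$ itself?

The closest earlier work concerns continuous time. If $\alpha_n=\gamma_n=0$ and $\Omega=H$, then $\bar x_n=x_0+e_n-\sum_{k\le n}\beta_kv_k$ with $v_k\in T\bar x_k$. This is the implicit discretization of
$$X(t)=X(0)+U(t)-\int_0^tv(s)\,ds,\qquad v(t)\in TX(t)\quad\forall t\ge0, \tag{1.4}$$
where $v$ is locally integrable and the *cumulative perturbation* $U$ is right-continuous with $U(0)=0$. For the normal cone of a polyhedron, Lipschitz dependence on $U$ is classical in the theories of hysteresis and of the Skorokhod problem [6, 7]. Sharifnassab, Tsitsiklis, and Golestani [8] proved it for finite polyhedral convex functions when one of the two trajectories is unperturbed. Sharifnassab and Golestani [9] called the estimate for two perturbed trajectories *bounded sensitivity in the strong sense*. They characterized the linear systems that have it and constructed convex functions whose flows do not.

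We answer both questions in finite dimension. Theorem 2.1 treats general operators, with $\Omega$ ranging over all polyhedra; for subdifferentials, $\Omega=H$ alone decides the matter. Theorem 2.4 answers Question 2 and characterizes bounded sensitivity in the strong sense for all convex subgradient flows. To our knowledge, no such characterization was known.

From now on $H$ is finite-dimensional, except in Remark 2.5. Polyhedra are convex and nonempty, and we do not assume $D(T)\subset\Omega$ unless we say so. We write $\mathcal D_\beta$ for the set of derivatives of $A_\beta$ at its points of differentiability. These linear maps are firmly nonexpansive, and they are symmetric if $T=\partial f$. A linear map $M$ is firmly nonexpansive exactly when $\|2M-I\|\le1$, so the property passes to the adjoint $M^*$.

We first record two known facts.

**Lemma 1.2** (see [10, Proposition 2.6.5]). *If $G:H\to H$ is Lipschitz and $y,y'\in H$, then $Gy'-Gy=M(y'-y)$ for some $M$ in the closed convex hull of the derivatives of $G$.*

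**Lemma 1.3** (see [11, Theorems 3.1, 3.2, and 3.16]). *Let $T=\partial f$, $0\in T0$, and $c\in D(T)$. The problem $-\dot a\in Ta$, $a(0)=c$, has a unique Lipschitz solution. Its right derivative satisfies the inclusion for every $t\ge0$, and $\|a(t)\|\le\|c\|$ and $\|\dot a(t)\|\le\|c\|/t$. If the resolvents of such operators converge pointwise to the resolvent of $T$, and their initial points converge to $c$, then the solutions converge locally uniformly to $a$.*

Call a family $\mathcal M$ of linear maps on $H$ *acute* if, for every $z\in H$, there is $\delta_z>0$ such that
$$\langle Mz,z\rangle\ge\delta_z\|Mz\|,\qquad\forall M\in\mathcal M. \tag{1.5}$$
No uniformity in $z$ is required. A finite family of firmly nonexpansive linear maps is acute, and so is the union of two acute families.

A *trap* for $\mathcal M$ is a compact convex set $K\ni0$ such that
$$p-M(p+w)\in K,\qquad\forall p\in K,\ \|w\|\le1,\ M\in\mathcal M. \tag{1.6}$$
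Invariant convex sets and their dual norms are used in a similar way for the polyhedral Skorokhod problem in [7, 12]. For finite families, the first assertion of the next lemma follows from the work of Vladimirov, Elsner, and Beyn [13]; see also Meshulam [14] for projections. We need it for infinite families.

**Lemma 1.4.** *Let $\mathcal M$ be an acute family of firmly nonexpansive linear maps. Then there is a norm $V\ge\|\cdot\|$ such that*
$$V(z-Mz)+\|Mz\|\le V(z),\qquad\forall z\in H,\ M\in\mathcal M. \tag{1.7}$$
*Consequently, the family $\mathcal M^*$ of adjoints has a trap.*

*Proof.* We use induction on $\dim H$, the case $\dim H=0$ being trivial. A *path* is a sequence $z_{n+1}=z_n-M_nz_n$ with $M_n\in\mathcal M$, and its *length* is $\sum\|M_nz_n\|$. Along a path,
$$\|z_{n+1}\|^2\le\|z_n\|^2-\|M_nz_n\|^2. \tag{1.8}$$

Fix a unit vector $h$ and let $\delta=\min\{\delta_h,1\}$. The compressions $D=P_{h^\perp}M|_{h^\perp}$ form an acute family of firmly nonexpansive maps on $h^\perp$. By induction, they satisfy (1.7) for a norm $V_0$ with $\|w\|\le V_0(w)\le\Lambda\|w\|$, where $\Lambda\ge1$. Put
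$$\kappa=\frac{\delta}{2\Lambda},\qquad r=\frac{\kappa^2}{16},\qquad c=\frac{\kappa\delta}4,\qquad \Phi(sh+w)=s+\kappa V_0(w)\quad(w\perp h).$$

*Claim 1. If $z=sh+w$ with $\|w\|\le rs$, then $\|z\|\le\Phi(z)$ and $\Phi(z-Mz)\le\Phi(z)-c\|Mz\|$ for all $M\in\mathcal M$.*

The first inequality follows from $\|z\|\le s+r\|w\|/2$. For the second, put $a=\langle Mh,h\rangle$ and $G=as+\|Dw\|$, and note that $\|Mh\|\le a/\delta$. The Cauchy–Schwarz inequality for $M+M^*$ gives
$$|\langle Mw,h\rangle|\le|\langle Mh,w\rangle|+2\sqrt{a\langle Dw,w\rangle}\le\Big(\frac r\delta+\sqrt r\Big)G\le\frac\kappa2G.$$
Hence
$$\Phi(z-Mz)-\Phi(z)\le-as+|\langle Mw,h\rangle|-\kappa\|Dw\|+\kappa\Lambda\frac{as}\delta\le-\frac\kappa2G.$$
Since $\|Mz\|\le as/\delta+\|Dw\|+|\langle Mw,h\rangle|\le2G/\delta$, the claim follows.

*Claim 2. There is $\theta_h<1$ with the following property. A path with $\|z_0\|=1$ and $\|z_0-h\|<cr/4$ either has length at most $1$, or reaches a point of norm at most $\theta_h$ after a length of at most $2$.*

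Suppose that the length exceeds $1$. Let $m$ be the first index at which the length travelled is at least $r/4$. Each step has length at most $1$, so the length travelled is at most $2$. If the last step has length at least $r/4$, then $\|z_m\|^2\le1-r^2/16$ by (1.8). Otherwise $z_0,\dots,z_m$ lie within $3r/4$ of $h$, where Claim 1 applies. As $\Phi(z_0)\le1+cr/8$, we get
$$\|z_m\|\le\Phi(z_m)\le\Phi(z_0)-\frac{cr}4\le1-\frac{cr}8 .$$
This proves Claim 2.

Cover the unit sphere by finitely many of these neighbourhoods, and let $\theta<1$ be the largest corresponding $\theta_h$. By homogeneity, every path has length at most $2\|z_0\|/(1-\theta)$. Let $V(z)$ be $\|z\|$ plus the supremum of the lengths of paths starting at $z$. Then $V$ is a norm satisfying (1.7).

Finally, let $K=\{p:\langle p,z\rangle\le V(z)\text{ for all }z\}$. For $p\in K$ and $\|w\|\le1$,
$$\langle p-M^*(p+w),z\rangle=\langle p,z-Mz\rangle-\langle w,Mz\rangle\le V(z).$$
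Thus $K$ is a trap for $\mathcal M^*$. $\square$

**Lemma 1.5.** *A family of symmetric firmly nonexpansive linear maps that has a trap is acute.*

*Proof.* The support function $V$ of the trap is Lipschitz, and (1.6) shows that it satisfies (1.7). Suppose that (1.5) fails at $h$. Then there are $M_j$ in the family such that $\sigma_j=\|M_jh\|>0$ and $q_j=\langle M_jh,h\rangle$ satisfy $q_j/\sigma_j\to0$. Since $\sigma_j^2\le q_j$, we have $\sigma_j\to0$. We may assume that $w_j=M_jh/\sigma_j\to w$.

Put $n_j=\lceil1/\sigma_j\rceil$ and $R_j=(I-M_j)^{n_j}$. For $\lambda\in[0,1]$ we have $(1-(1-\lambda)^n)^2\le n\lambda$ and $\lambda^2(1-\lambda)^{2n}\le\lambda/n$. The spectral theorem gives
$$\|h-R_jh\|^2\le n_jq_j\to0,\qquad\|R_jw_j\|^2\le\frac{q_j}{n_j\sigma_j^2}\to0.$$
Therefore $V(h)=\lim_jV(R_j(h-sw))\le V(h-sw)$ for every $s$. On the other hand, (1.7) gives
$$V(h-\sigma_jw)=V(h-M_jh)+o(\sigma_j)\le V(h)-\sigma_j+o(\sigma_j),$$
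a contradiction. $\square$

Write $(a\otimes a)z=\langle a,z\rangle a$. For a finite set $F\subset H$, let $\mathcal C(F)$ be the convex cone generated by the maps $a\otimes a$, $a\in F$. Motzkin and Wasow [15] showed that a bounded, uniformly positive definite family of symmetric maps lies in such a cone. Krylov [16] discusses the role of these cones in monotone difference schemes. The next lemma identifies all families with this property.

**Lemma 1.6.** *A family $\mathcal M$ of symmetric linear maps is acute if and only if $\mathcal M\subset\mathcal C(F)$ for some finite set $F$.*

*Proof.* The cone $\mathcal C(F)$ satisfies (1.5) when $\delta_z$ is at most each nonzero value of $|\langle a,z\rangle|/\|a\|$, $a\in F\setminus\{0\}$.

Conversely, let $\mathcal M$ be acute. We show by induction on $\dim N$ that every subspace $N$ admits a finite set $F$ with $\mathcal M|_N\subset\mathcal C(F)|_N$. Restrictions are regarded as maps from $N$ into $H$. The case $N=\{0\}$ is trivial, and the case $N=H$ is the assertion.

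Let $\mathcal E$ be the space of restrictions to $N$ of symmetric maps. Let $\mathcal K\subset\mathcal E$ be the closure of the set of maps $M|_N/\|M|_N\|$, where $M\in\mathcal M$ and $M|_N\neq0$. It is compact, so it suffices to find a finite set for a neighbourhood of each $B_0\in\mathcal K$.

Put $N_0=\ker B_0\ne N$ and $\mathcal E_0=\{B\in\mathcal E:B|_{N_0}=0\}$. Let $\mathcal U$ consist of those $B\in\mathcal E_0$ for which $\langle Bz,z\rangle$ is positive definite on $N_1=N\cap N_0^\perp$. This set is open in $\mathcal E_0$. It contains $B_0$, because (1.5) passes to limits.

If $B\in\mathcal U$ and $\{z_i\}$ is a basis of $N_1$ that is orthonormal for this form, then $B=\sum_i(Bz_i\otimes Bz_i)|_N$. Apply this to the vertices of a simplex in $\mathcal U$ with $B_0$ in its interior. We obtain a finite set $F_1$ such that $\mathcal C(F_1)|_N$ contains a neighbourhood of $B_0$ in $\mathcal E_0$.

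Let $F_0$ be given by the induction hypothesis for $N_0$. Finitely generated cones are closed, so each $B\in\mathcal K$ satisfies
$$B|_{N_0}=\sum_{a\in F_0}c_a(a\otimes a)|_{N_0},\qquad c_a\ge0.$$
By Carathéodory's theorem we may use linearly independent generators. Then $\sum c_a\le C\|B|_{N_0}\|\le C\|B-B_0\|$, with $C$ independent of $B$. Thus $B-\sum c_a(a\otimes a)|_N$ belongs to $\mathcal E_0$ and tends to $B_0$ as $B\to B_0$. Hence $B\in\mathcal C(F_0\cup F_1)|_N$ for all $B\in\mathcal K$ near $B_0$. $\square$

## 2. The main results

Call the operator $T$ *acute* if, for every $h\in H$, there is $\delta>0$ such that
$$\langle A_1(x+tk)-A_1x,h\rangle\ge0,\qquad\forall x\in H,\ t>0,\ \|k-h\|\le\delta. \tag{2.1}$$
For $k=h$, this is just the monotonicity of $A_1$.

**Theorem 2.1.** *Let $T$ be a maximal monotone operator on a finite-dimensional real Hilbert space $H$. The following are equivalent.*

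(i) *$T$ is acute.*

(ii) *For every polyhedron $\Omega$ and every $b>0$, there is $L=L(T,\Omega,b)$ such that (1.3) holds for all $u,\alpha_n,\gamma_n$ and all $\beta_n\ge b$.*

(iii) *For every line $\Omega$ through the origin, (1.3) holds with some $L$ when $\alpha_n=\gamma_n=0$ and $\beta_n=1$.*

*If $T=\partial f$, they are also equivalent to the following.*

(iv) *Estimate (1.3) holds with some $L$ when $\Omega=H$, $\alpha_n=\gamma_n=0$, and $\beta_n=1$.*

*Proof.* Clearly (ii) implies (iii) and (iv).

*Claim 1. $T$ is acute if and only if $\mathcal D_1^*$ is acute. In that case $\mathcal D_b^*$ is acute for every $b\in(0,1]$.*

By differentiation and Lemma 1.2, (2.1) means that $\langle Mk,h\rangle\ge0$ for all $M\in\mathcal D_1$ and $\|k-h\|\le\delta$. This is the inequality $\langle M^*h,h\rangle\ge\delta\|M^*h\|$.

For $\beta>0$, the map $\Theta=I+(\beta-1)A_1$ sends $x+v$ to $x+\beta v$ whenever $v\in Tx$. It is bi-Lipschitz, with inverse $I+(\beta^{-1}-1)A_\beta$, and $A_\beta\Theta=\beta A_1$. By the chain rule,
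$$\mathcal D_\beta\subset\{\beta M(I+(\beta-1)M)^{-1}:M\in\mathcal D_1\}. \tag{2.2}$$
Let $N\in\mathcal D_1^*$, $q(z)=\langle Nz,z\rangle$, $S=(I-(1-b)N)^{-1}$, and $y=Sz$. Since $\|S\|\le1/b$, we have $\|bSNz\|\le\|Nz\|$. Also,
$$\langle bSNz,z\rangle=b\big(q(y)-(1-b)\|Ny\|^2\big)\ge b^2q(y).$$
The function $\sqrt q$ is a seminorm bounded by $\|\cdot\|$, so
$$\sqrt{q(z)}\le\sqrt{q(y)}+\|Ny\|\le2\sqrt{q(y)}.$$
Thus $\mathcal D_b^*$ satisfies (1.5) with $b^2\delta_z/4$ in place of $\delta_z$.

*Claim 2. Let $K$ be a trap for $\mathcal D_b$, let $\varepsilon\ge0$, and put $\rho(p)=\operatorname{dist}(p,\varepsilon K)$. If $v\in Tx$, $v'\in Tx'$, and $\|x'-x-p\|\le\varepsilon$, then*
$$\rho(p)\le\rho(p+\beta(v'-v)),\qquad\forall\beta\ge b. \tag{2.3}$$

Let $M$ lie in the closed convex hull of $\mathcal D_b$, and let $\|e\|\le\varepsilon$. The map $y\mapsto y-M(y+e)$ is nonexpansive and sends $\varepsilon K$ into itself. Hence
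$$\rho(y-M(y+e))\le\rho(y). \tag{2.4}$$
Take $e=x'-x-p$ and $y=p+b(v'-v)$. Since $A_b(x+bv)=bv$, Lemma 1.2 provides such an $M$ with $b(v'-v)=M(y+e)$. This proves (2.3) for $\beta=b$. The right side of (2.3) is convex in $\beta$ and equals $\rho(p)$ at $\beta=0$, so the inequality persists for $\beta\ge b$.

*Claim 3. (i) implies (ii).*

We may assume $b\le1$. The map $I-P_\Omega$ is piecewise affine and firmly nonexpansive, so it has finitely many derivatives. By Claim 1 and Lemma 1.4, there is a common trap $K$ for these derivatives and $\mathcal D_b$.

Fix $m\geq 1$, put $\varepsilon=\max_{k<m}\|e_k'-e_k\|$, and let $n<m$. Set
$$p=(\bar x_n'-e_n')-(\bar x_n-e_n).$$
By (1.1), $x_n'-x_n=p+\beta_n(v'-v)$ with $v\in T\bar x_n$ and $v'\in T\bar x_n'$. Hence $\rho(p)\le\rho(x_n'-x_n)$ by Claim 2. Lemma 1.2 and the argument for (2.4), applied to $I-P_\Omega$ with $e=0$, give
$$\rho\big(P_\Omega(\bar x_n'-e_n')-P_\Omega(\bar x_n-e_n)\big)\le\rho(p).$$
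Since $\rho$ is convex and $\rho(0)=0$, (1.2) yields $\rho(x_{n+1}'-x_{n+1})\le\rho(x_n'-x_n)$. Therefore $\rho(x_m'-x_m)\le\|x_0'-x_0\|$, and (1.3) holds with $L=\max_{p\in K}\|p\|$.

*Claim 4. (iii) implies (i).*

Let $\|h\|=1$ and $\Omega=\mathbb Rh$. The iteration is $x_{n+1}=P_\Omega(x_n-A_1(x_n+e_n))$. Let $M$ be the derivative of $A_1$ at $y$, and let $\|w\|=1$. Take $x_0=x_0'=0$, $e_n=y-x_n$, and $e_n'=e_n+\eta w$. As $\eta\downarrow0$, we have $(x_n'-x_n)/\eta\to s_nh$, where
$$s_0=0,\qquad s_{n+1}=(1-q)s_n-\langle w,M^*h\rangle,\qquad q=\langle Mh,h\rangle\in[0,1].$$
By (1.3), $|s_n|\le L$ for all $n$. This forces $|\langle w,M^*h\rangle|\le Lq$. Thus $\|M^*h\|\le L\langle M^*h,h\rangle$ for all $M\in\mathcal D_1$, and Claim 1 applies.

*Claim 5. If $T=\partial f$, then (iv) implies (i).*

Choose any $M_n\in\mathcal D_1$, attained at points $y_n$, and any $w_n$ with $\|w_n\|\le1$. Take $x_0=x_0'=0$, $e_n=y_n-x_n$, and $e_n'=e_n+\eta w_n$. Then $(x_n'-x_n)/\eta\to p_n$, where
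$$p_0=0,\qquad p_{n+1}=p_n-M_n(p_n+w_n).$$
By (1.3), $\|p_n\|\le L$. The closed convex hull of all points obtained in this way is a trap for $\mathcal D_1$. Lemma 1.5 and Claim 1 complete the proof. $\square$

If the graph of $T$ is a finite union of polyhedra, then $A_1$ is piecewise affine [17, Chapter 12]. Hence $\mathcal D_1$ is finite and $T$ is acute. Nonpolyhedral examples are given in Section 3.

**Corollary 2.2.** *Let $H$ be finite-dimensional, $T$ acute, and $\Omega$ a polyhedron. Then both parts of Theorem 1.1 remain true with $\sum\|e_n\|^2<\infty$ replaced by $e_n\to0$.*

*Proof.* Fix $m$, and continue the algorithm from $x_m$ with all later errors equal to zero. By Theorem 1.1, this sequence converges to some $z_m\in T^{-1}0$. In case (a), $z_m$ is the zero nearest to $u$. Theorem 2.1 gives
$$\limsup_{n\to\infty}\|x_n-z_m\|\le L\sup_{k\ge m}\|e_k\|.$$
The right side tends to zero as $m\to\infty$. Hence $\{x_n\}$ is a Cauchy sequence, and its limit is $\lim z_m\in T^{-1}0$. $\square$

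*Remark 2.3.* Without an assumption on $T$, square summability cannot be weakened in Theorem 1.1(b). Let $f(s,t)=\sqrt{s^2+t^2}-s$ on $\Omega=\mathbb R^2$, with $\alpha_n=\gamma_n=0$, $\beta_n=1$, and $x_0=(1,0)$. Let $0\le\varepsilon_n\le1$ and $\sum\varepsilon_n^2=\infty$.

Write $x_n=(s_n,t_n)$ and choose $e_n=(0,\pm\varepsilon_n)$ so that the second coordinate of $w_n=x_n+e_n+(1,0)$ has modulus at least $\varepsilon_n$. By induction, $s_n\ge1$ and $x_{n+1}=x_n+(1,0)-w_n/\|w_n\|$. Therefore
$$s_{n+1}-s_n\ge\frac{\varepsilon_n^2}{2\|w_n\|^2}.$$
Thus $\{x_n\}$ is unbounded, although $f$ has minimizers.

We turn to Question 2. Say that $f$ satisfies the *four-point condition* if, for every $h\in H$, there is $\delta>0$ such that
$$f(x+th)+f(x+tk)\le f(x)+f(x+th+tk),\qquad\forall x\in H,\ t>0,\ \|k-h\|\le\delta. \tag{2.5}$$
For $k=h$, this is midpoint convexity.

**Theorem 2.4.** *Let $H$ be a finite-dimensional real Hilbert space, $f:H\to(-\infty,\infty]$ proper, convex, and lower semicontinuous, and $T=\partial f$. The following are equivalent.*

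(i) *$f$ satisfies the four-point condition.*

(ii) *There is a finite set $F\subset H$ such that $\nabla^2f_\beta(x)\in\mathcal C(F)$ for every $\beta>0$ and every $x$ at which $\nabla f_\beta$ is differentiable.*

(iii) *For every polyhedron $\Omega$, there is $L$ such that (1.3) holds for all $u,\alpha_n,\gamma_n$ and all $\beta_n>0$.*

(iv) *There is $L$ such that (1.3) holds for $\Omega=H$, $\alpha_n=\gamma_n=0$, and all $\beta_n>0$.*

(v) *There is $L$ such that any two solutions of (1.4) with $X(0)=X'(0)$ satisfy*
$$\|X'(t)-X(t)\|\le L\sup_{s\le t}\|U'(s)-U(s)\|,\qquad\forall t\ge0. \tag{2.6}$$

*Proof.* Put $\mathcal D=\bigcup_{\beta>0}\mathcal D_\beta$. By Lemma 1.6, (ii) says that $\mathcal D$ is acute.

*Claim 1. Let $g$ have a Lipschitz gradient, and fix $h$ and $\delta$. Then (2.5) holds for $g$ if and only if $\langle Qh,h\rangle\ge\delta\|Qh\|$ for all Hessians $Q$ of $g$.*

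The difference of the two sides of (2.5) is
$$\int_0^t\langle\nabla g(x+sh+tk)-\nabla g(x+sh),h\rangle\,ds.$$
If the Hessians satisfy the inequality, this is nonnegative by Lemma 1.2. Conversely, at a point with Hessian $Q$ it equals $t^2\langle Qh,k\rangle+o(t^2)$.

*Claim 2. (i) and (ii) are equivalent.*

If $\mathcal D$ is acute, all $f_\beta$ satisfy (2.5) with a common $\delta=\delta_h$. Letting $\beta\to0$ gives (i).

Conversely, suppose that $f$ satisfies (2.5) for $h$ and $\delta$. By Claim 1, it suffices to prove (2.5) for every $f_\beta$ when $\|k-h\|\le\delta/2$. Put
$$x'=x+th+tk,\qquad p=J_\beta x,\qquad p'=J_\beta x',\qquad r=x-p,\qquad r'=x'-p'.$$
The right side of (2.5) for $f_\beta$ is
$$f(p)+f(p')+\frac{\|r\|^2+\|r'\|^2}{2\beta}. \tag{2.7}$$

Suppose first that $\|r'-r\|\ge t\|h-k\|$. Use $(p+p')/2$ as a trial point in the definitions of both $f_\beta(x+th)$ and $f_\beta(x+tk)$. The two squared distances add up to
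$$\tfrac12\|r+r'\|^2+\tfrac12t^2\|h-k\|^2\le\|r\|^2+\|r'\|^2.$$
By convexity of $f$, the sum of the two envelope values is at most (2.7).

Otherwise, put $k'=k-(r'-r)/t$. Then $\|k'-h\|\le\delta$ and $p'=p+th+tk'$. Use the trial points $p+th$ and $p+tk'$, whose distances from $x+th$ and $x+tk$ are $\|r\|$ and $\|r'\|$. Inequality (2.5) for $f$ again bounds the sum by (2.7).

*Claim 3. (ii), (iii), and (iv) are equivalent, and they imply (v).*

If (ii) holds, Lemma 1.4 gives a common trap $K$ for $\mathcal D$ and the derivatives of $I-P_\Omega$. Then (2.3) holds for all $\beta>0$, and the proof of Claim 3 of Theorem 2.1 gives (iii). Clearly (iii) implies (iv). If (iv) holds, the proof of Claim 5 of Theorem 2.1, with $M_n\in\mathcal D_{\beta_n}$, gives a trap for $\mathcal D$. Lemma 1.5 then gives (ii).

To obtain (v), fix $t$ and let $\varepsilon$ be the supremum in (2.6). The function $p=(X'-X)-(U'-U)$ is absolutely continuous, with $p(0)=0$ and $\dot p=-(v'-v)$ almost everywhere. Letting $\beta\to0$ in (2.3) gives
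$$\langle\nabla(\rho^2)(p),v'-v\rangle\ge0\quad\text{on }[0,t].$$
Thus $\rho^2(p)$ is nonincreasing, and $p(t)\in\varepsilon K$. This proves (2.6).

It remains to prove that (v) implies (i). Let $a+N$ be the affine hull of $\operatorname{dom}f$. Property (v) passes to the restriction of $f$ to this hull. The four-point condition passes back, because the right side of (2.5) is finite only if $x\in a+N$ and $h+k\in N$. For $h\in N$ this forces $k\in N$, and for $h\notin N$ it is impossible when $\delta$ is small. We may therefore assume that $\operatorname{dom}f$ has nonempty interior.

Let $J_\beta$ be differentiable at $y$, with derivative $W$. Put $x=J_\beta y$ and $v=(y-x)/\beta$. Let $Y$ be the range of $W$, and define
$$Q=\beta^{-1}\big((W|_Y)^{-1}-I\big)\ \text{ on }Y,\qquad E(t)=e^{-tQ}P_Y.$$
Then
$$W=\frac1\beta\int_0^\infty e^{-t/\beta}E(t)\,dt. \tag{2.8}$$
Call $c$ *admissible* if $x+\varepsilon c\in\operatorname{int}\operatorname{dom}f$ for all small $\varepsilon>0$. For such $c$, let $S^\varepsilon(t)c$ be the solution from Lemma 1.3 for the operator
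$$T^\varepsilon a=\varepsilon^{-1}\big(\partial f(x+\varepsilon a)-v\big).$$

*Claim 4. If $c$ is admissible and $t>0$, then $S^\varepsilon(t)c\to E(t)c$ as $\varepsilon\to0$.*

The resolvent of $T^\varepsilon$ with parameter $\beta$ is $z\mapsto(J_\beta(y+\varepsilon z)-x)/\varepsilon$, which converges to $W$. Hence the graphs of $T^\varepsilon$ converge to the graph of $T^0a=Qa+Y^\perp$, $a\in Y$.

By the bounds in Lemma 1.3, every sequence $\varepsilon\to0$ has a subsequence along which $S^\varepsilon(\cdot)c$ converges locally uniformly on $(0,\infty)$. Call the limit $a(\cdot)$. The derivative bound and graph convergence give $a(t)\in Y$. The last assertion of Lemma 1.3, applied from each positive time, gives $a(t)=e^{-tQ}p$ for some $p\in Y$.

For $z\in Y$, choose $w_\varepsilon\in T^\varepsilon z_\varepsilon$ with $(z_\varepsilon,w_\varepsilon)\to(z,Qz)$. Monotonicity gives
$$\|S^\varepsilon(t)c-z_\varepsilon\|\le\|c-z_\varepsilon\|+t\|w_\varepsilon\|.$$
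Letting $\varepsilon\to0$ and then $t\to0$, we get $\|p-z\|\le\|c-z\|$ for all $z\in Y$. After squaring, this forces $c-p\perp Y$. Thus $p=P_Yc$, as claimed.

*Claim 5. If (v) holds, then $\mathcal D$ has a trap.*

For $j=0,\dots,m$, choose a pair $(\beta,y)$ as above, and denote the associated objects by $x_j,v_j,E_j,S_j^\varepsilon$. Choose also $t_j>0$ and $\|w_j\|\le1$, with $w_0=w_m=0$. Define
$$p_0=0,\qquad p_{j+1}=E_j(t_j)(p_j+w_j)-w_j.$$
We show that $\|p_m\|\le L$.

Fix an interior point $x^\circ$ of $\operatorname{dom}f$. For large $\lambda$, both $c_j=\lambda(x^\circ-x_j)$ and $c_j+p_j+w_j$ are admissible at $x_j$. On consecutive half-open time intervals of lengths $t_j$, the last one extended to infinity, put
$$X=x_j+\varepsilon S_j^\varepsilon(s)c_j,\qquad X'=x_j+\varepsilon S_j^\varepsilon(s)(c_j+p_j+w_j),$$
where $s$ is the time elapsed in the $j$th interval. Then $v=v_j-\dot X\in\partial f(X)$ and $v'=v_j-\dot X'\in\partial f(X')$. Define $U$ and $U'$ by (1.4), and note that $X(0)=X'(0)$.

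The difference $U'-U$ is constant on each interval and has the same jumps as $X'-X$. By Claim 4, the jump at the end of the $j$th interval is $\varepsilon(w_{j+1}-w_j)+o(\varepsilon)$. Hence $U'-U=\varepsilon w_j+o(\varepsilon)$ on the $j$th interval. At the beginning of the last interval, $X'-X=\varepsilon p_m$. Thus (2.6) gives $\|p_m\|\le L$.

Let $K$ be the closed convex hull of all these points $p_m$. It is compact, contains $0$, and is invariant under every map $p\mapsto E(t)(p+w)-w$ with $t>0$ and $\|w\|\le1$. By (2.8), it is invariant under
$$p\mapsto W(p+w)-w=p-(I-W)(p+w).$$
So $K$ is a trap for $\mathcal D$.

Lemma 1.5 and Claim 2 now give (i). $\square$

*Remark 2.5.* Finite dimension is essential. On $\ell^2$, let $f(x)=\frac12\sum\lambda_ix_i^2$ with $0<\lambda_i\to0$. It satisfies (2.1) and (2.5). Take $\Omega=\ell^2$, $\alpha_n=\gamma_n=0$, $\beta_n=1$, and $x_0=0$, and put $\mu_i=\lambda_i/(1+\lambda_i)$.

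Using minus the $i$th unit vector as the error for $\lceil1/\mu_i\rceil$ steps raises the $i$th coordinate from $0$ to at least $0.6$. Do this successively for $m$ coordinates, ordered by increasing $\mu_i$. If these values are sufficiently separated, all $m$ coordinates end above $1/2$. Errors of norm one thus produce an iterate of norm at least $\sqrt m/2$, whereas the exact iterates vanish.

*Remark 2.6.* The necessity statements concern (1.3) and (2.6) for arbitrary pairs of errors or perturbations. We do not claim that acuteness is necessary for the conclusion of Corollary 2.2, or that (iv) implies (i) in Theorem 2.1 when $T$ is not a subdifferential. The constant $L$ comes from a compactness argument and is not explicit.

## 3. Applications

Let $\mathcal S$ be the class of proper, convex, lower semicontinuous functions on finite-dimensional Hilbert spaces that satisfy the four-point condition. The condition makes no use of the inner product, and it is easy to verify from the way a function is built.

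**Theorem 3.1.**

(a) *The class $\mathcal S$ is closed under Fenchel conjugation. It is closed under sums and under composition with affine maps whenever the result is proper.*

(b) *It contains all proper, convex, lower semicontinuous functions of one variable and all convex piecewise linear-quadratic functions. It also contains $\log\sum_i\exp x_i$ and all strongly convex functions with Lipschitz gradient.*

(c) *The indicator function of a nonempty closed convex set $C$ belongs to $\mathcal S$ if and only if $C$ is a polyhedron.*

*Proof.* (a) The assertions about sums and affine maps follow directly from (2.5).

For conjugation, take $F$ from Theorem 2.4(ii) and add an orthonormal basis to it. For $\lambda>0$, the function $g=f_\lambda+\frac\lambda2\|\cdot\|^2$ has a bi-Lipschitz gradient. Its Hessians have the form $Q=\sum_{a\in F}c_a\,a\otimes a$ with $c_a\geq0$, and the Hessians of $g^*$ are their inverses. The Cauchy–Binet formula gives
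$$\det Q\,\langle Q^{-1}z,z\rangle=\det(Q+z\otimes z)-\det Q=\sum_{G}\Big(\prod_{a\in G}c_a\Big)\det(G,z)^2,$$
where $G$ runs through the subsets of $F$ with $\dim H-1$ elements. Thus $Q^{-1}\in\mathcal C(F')$ for a finite set $F'$ depending only on $F$.

By Lemma 1.6 and Claim 1 of Theorem 2.4, $g^*$ satisfies (2.5) with constants independent of $\lambda$. Since
$$(f^*)_\lambda\le g^*\le f^*+\tfrac\lambda2\|\cdot\|^2,$$
letting $\lambda\to0$ gives $f^*\in\mathcal S$.

(b) In one variable, (2.5) follows from convexity whenever $hk\ge0$.

For a piecewise linear-quadratic function, the graph of $\partial f$ is a finite union of polyhedra [17, Chapter 12], so $\mathcal D_1$ is finite. Let $F$ contain an orthonormal eigenbasis of each member of $\mathcal D_1$. Then (2.2) gives Theorem 2.4(ii).

The Hessian of $\log\sum\exp x_i$ is a nonnegative combination of the maps $a\otimes a$, where $a$ is a difference of two coordinate vectors. The Hessians of a strongly convex function with Lipschitz gradient clearly satisfy (1.5). In both cases, Claim 1 of Theorem 2.4 applies.

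(c) Polyhedra are covered by (b). Conversely, let $C$ be nonpolyhedral. By (a), we may restrict to its affine hull and assume that it has interior points. Then $C$ is the intersection of its tangent half-spaces [18, Theorem 18.8]. Hence there are boundary points $x_j$ with unique, pairwise distinct unit outer normals $n_j$.

Pass to a subsequence such that $n_j\to n$ and $(n_j-n)/\|n_j-n\|\to h$. Then $h\perp n$, and $0<\langle n_j,h\rangle\to0$ for large $j$. Given $\delta>0$, put $k=h-\delta n_j$. For large $j$ and small $t$, we have $x_j+t(h+k)\in C$ but $x_j+th\notin C$. This contradicts (2.5). $\square$

In particular, $\mathcal S$ contains every proper function
$$f(x)=q(x)+\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle),$$
where $q$ is convex and piecewise linear-quadratic and the $\varphi_i$ are convex and lower semicontinuous. Convex quadratic programming, the lasso, logistic regression, and entropy maximization under linear constraints all have this form. By (a) and (c), the Euclidean norm in dimension at least two does not belong to $\mathcal S$.

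The next result gives acute operators that in general are neither polyhedral nor subdifferentials.

**Theorem 3.2.** *If $f\in\mathcal S$ and $B:H\to H$ is affine and monotone, then $T=\partial f+B$ is acute.*

*Proof.* For a monotone linear map $S$ and a subspace $N$, let $W(S,N)y$ be the unique $x\in N$ with $x+Sx-y\perp N$. The map $W=W(S,N)$ is linear and firmly nonexpansive.

For $c\ge0$, the map $W(S+c\,a\otimes a,N)$ lies on the segment from $W$ to $W(S,N\cap a^\perp)$. Indeed, the three maps coincide if $a\perp N$. Otherwise $\langle a,Wa\rangle>0$, and
$$W(S+c\,a\otimes a,N)y=Wy-\frac{c\langle a,Wy\rangle}{1+c\langle a,Wa\rangle}Wa,$$
which tends to $W(S,N\cap a^\perp)y$ as $c\to\infty$.

Let $B_0$ be the linear part of $B$, and take $F$ from Theorem 2.4(ii). Applying the preceding observation once for each $a\in F$ gives
$$W(B_0+Q,H)\in\mathcal P:=\operatorname{conv}\{W(B_0,G^\perp):G\subset F\},\qquad\forall Q\in\mathcal C(F).$$
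By Lemma 1.2, the resolvent $J^\lambda=(I+\nabla f_\lambda+B)^{-1}$ therefore satisfies
$$J^\lambda y'-J^\lambda y\in\mathcal P(y'-y).$$
As $\lambda\to0$, $J^\lambda$ converges pointwise to the resolvent $J_1$ of $T$ [11, Theorem 2.4]. So $J_1$ satisfies the same inclusion. The finitely many maps $I-W(B_0,G^\perp)^*$ form an acute family, and (2.1) follows. $\square$

**Corollary 3.3.** *Let $g\in\mathcal S$ be defined on $\mathbb R^d$, and let $E:\mathbb R^d\to\mathbb R^m$ be linear. Suppose that the problem of minimizing $g(x)$ subject to $Ex=c$ has a Karush–Kuhn–Tucker pair. Apply (1.1) and the update $x_{n+1}=\bar x_n-e_n$ to the operator*
$$T(x,y)=(\partial g(x)+E^*y,\ c-Ex)$$
*on $\mathbb R^d\times\mathbb R^m$. If $\inf\beta_n>0$ and $e_n\to0$, then the iterates converge to a Karush–Kuhn–Tucker pair.*

*Proof.* The function $f(x,y)=g(x)$ belongs to $\mathcal S$, so $T$ is acute by Theorem 3.2. Apply Corollary 2.2 with $\Omega$ equal to the whole space and $\alpha_n=\gamma_n=0$. $\square$

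## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[2] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

[3] J. Eckstein, "Approximate iterations in Bregman-function-based proximal algorithms," *Mathematical Programming*, vol. 83, pp. 113–123, 1998.

[4] Y. J. Cho, S. M. Kang, and H. Zhou, "Approximate proximal point algorithms for finding zeroes of maximal monotone operators in Hilbert spaces," *Journal of Inequalities and Applications*, 2008.

[5] B. K. Le, B. S. Mordukhovich, and M. A. Théra, "Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions," arXiv:2606.01536, 2026.

[6] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, Berlin, 1989.

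[7] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, pp. 31–62, 1991.

[8] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems," arXiv:1807.08139, 2018.

[9] A. Sharifnassab and S. J. Golestani, "When do trajectories have bounded sensitivity to cumulative perturbations?," arXiv:1905.11746, 2019.

[10] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[11] H. Brezis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[12] P. Dupuis and K. Ramanan, "Convex duality and the Skorokhod problem. I," *Probability Theory and Related Fields*, vol. 115, pp. 153–195, 1999.

[13] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra and Its Applications*, vol. 312, pp. 125–134, 2000.

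[14] R. Meshulam, "On products of contractions," *Discrete Mathematics*, vol. 154, 1996.

[15] T. S. Motzkin and W. Wasow, "On the approximation of linear elliptic differential equations by difference equations with positive coefficients," *Journal of Mathematics and Physics*, vol. 31, pp. 253–259, 1953.

[16] N. V. Krylov, "On factorizations of smooth nonnegative matrix-values functions and on smooth functions with values in polyhedra," arXiv:0706.0192, 2007.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
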